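# THE RESOLUTION LIMIT FOR DETECTING SEPARATED LANGEVIN CLUSTERS IS SMALLER ON SPHERES THAN ON TORI IN DIMENSIONS 2, 8 AND 24, WITH APPLICATION TO SPHERICAL DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A criterion for the number of clusters in directional data must be able to tell a mixture of clusters from the uniform distribution. We study how many observations this takes for Langevin mixtures with a common concentration $\kappa$, arbitrary weights, and centers at least $\Delta$ apart, when $\Delta\to0$ and $\Delta^{-1}\ll\kappa\ll\Delta^{-2}/\log(1/\Delta)$. On the flat torus of dimension $d=1,2,8$ or $24$, the logarithm of the minimax sample size is asymptotic to $4\pi^2\gamma_d^2/(\kappa\Delta^2)$, where $\gamma_d$ is Hermite's constant. Our main result is that on the sphere $S^d$, $d=2,8,24$, it has the same order but is smaller by a factor bounded away from one. The absence of regular arrangements on a sphere thus saves a power of the sample size. For $d=8,24$ the same gap holds for equal weights without any separation, and it gives a lower bound on the size of spherical designs that exceeds the optimal flat constant. The size of the gap is not explicit. The case $d=2$ uses the sharp planar packing certificate from a 2026 preprint.

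*Key words and phrases:* Clustering, directional statistics, Langevin distribution, minimax testing, mixture model, sphere packing, spherical design.

## 1. Introduction

Time course gene expression profiles are usually standardized before they are clustered, and this places them on a sphere. Qiu, Wu, and Wu (2015) reduced such profiles to two principal component scores and clustered them on the circle. Keeping more scores leads to spheres of higher dimension. The first question to ask of these data is whether they contain clusters at all. On a sphere or a torus the question has a canonical form, because the uniform distribution serves as the null hypothesis.

The Gap criterion of Tibshirani, Walther, and Hastie (2001) compares the data with a null distribution by simulation. The criterion ICCC of Qiu, Wu, and Wu (2015) does so analytically, using the partition of the circle into equal arcs. Its authors pointed out that this partition has no counterpart on $S^2$, where Euler's formula forces some pentagons among the hexagonal cells. They related the difficulty to packing problems, and called for a theory covering higher-dimensional spheres and other compact manifolds.

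It is not obvious that this obstruction has any statistical consequence. The exceptional cells can form a vanishing fraction of the whole. Indeed, the leading term of the optimal $K$-means objective under uniformity depends only on the dimension and volume of the manifold (Gruber (2004)). We show that the obstruction does change the leading term of a more basic quantity: the logarithm of the sample size that the best possible method needs in order to detect the clusters.

The order of this quantity is suggested by work on Gaussian mixtures. Qiao et al. (2022) showed that $K$ means in low dimension can be learned from polynomially many observations at a separation of about $d/\sqrt{\log K}$ standard deviations. For the related problem of super-resolution, Moitra (2015) found the sharp cutoff frequency on the circle, and Chen and Moitra (2021) used hexagonal lattices to obtain a lower bound in the plane. In directional statistics, Ameen and Hajek (2026) studied the detection of a planted cluster on the circle. Jiang and Pham (2025) built alternatives from spherical 2-designs that defeat classical tests in high dimension. We know of no earlier result that distinguishes spheres from flat spaces in the limit of many clusters.

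We first find the exact limit on flat tori of dimension 1, 2, 8 and 24. This follows fairly directly from the sharp certificates for the packing bound of Cohn and Elkies (2003), which are due to Viazovska (2017), Cohn et al. (2017), and OpenAI (2026). Our main theorem says that the limit on $S^2$, $S^8$ and $S^{24}$ is strictly smaller. Applied globally, the certificates show only that the least detectable mixtures resemble a lattice on most of the space, which leaves room for differently oriented grains. The new step is a rigidity theorem that rules out grains.

Section 2 gives the model, the main results, and a resampling-free criterion that attains the upper bounds. Section 3 states the underlying geometric theorem and applies it to spherical designs. Section 4 discusses the limits of the results. All proofs are in the Supplementary Materials that follow.

## 2. Methods

### 2.1. Langevin mixtures on spheres and tori

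Let $M$ be the unit sphere $S^d\subset\mathbb R^{d+1}$ or the torus $T^d=(\mathbb R/2\pi\mathbb Z)^d$, with volume $|M|$ and uniform distribution $\sigma$. The Langevin density $f(x|\mu,\kappa)$ with respect to $\sigma$ is proportional to $\exp(\kappa\langle x,\mu\rangle)$ on $S^d$, and to $\exp(\kappa\sum_i\cos(x_i-\mu_i))$ on $T^d$. For large $\kappa$, both are close to a normal density with covariance $\kappa^{-1}I$.

Let $Y_0=1,Y_1,Y_2,\ldots$ be the usual real orthonormal basis of $L^2(\sigma)$, and let $\lambda_j$ be the frequency of $Y_j$. On $S^d$, $Y_j$ is a spherical harmonic of degree $\lambda_j$. On $T^d$, it is a multiple of $\cos\langle z,x\rangle$ or $\sin\langle z,x\rangle$ with $z\in\mathbb Z^d$ and $\lambda_j=|z|$. The sum $\sum_{0<\lambda_j\le J}Y_j(x)^2$ does not depend on $x$. It equals the number of its terms, $D_J=O(J^d)$.

For $G=\sum_{k=1}^K\pi_k\delta_{\mu_k}$, write $G(Y_j)=\int Y_j\,dG$. The mixture density is

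$$
f_G=\sum_{k=1}^K\pi_kf(\cdot|\mu_k,\kappa)=1+\sum_{j\ge1}a_jG(Y_j)Y_j. \tag{2.1}
$$

On $S^d$, $a_j=I_{\lambda_j+\nu}(\kappa)/I_\nu(\kappa)$ with $\nu=(d-1)/2$. On $T^d$, $a_j=\prod_iI_{|z_i|}(\kappa)/I_0(\kappa)$. Here $I_\nu$ is the modified Bessel function.

Let $\Lambda$ be the lattice in Table 1, scaled to have covolume one. Its shortest nonzero vectors have length $\rho=\sqrt{\gamma_d}$, and its dual is congruent to it.

Table 1. The lattices, their numbers $N$ of shortest vectors, and the degrees $\ell$ used in the proofs.

| $d$ | $\Lambda$ | $\gamma_d=\rho^2$ | $N$ | $\ell$ |
|---|---|---|---|---|
| 1 | $\mathbb Z$ | 1 | 2 | – |
| 2 | hexagonal | $2/\sqrt3$ | 6 | 6 |
| 8 | $E_8$ | 2 | 240 | 8 |
| 24 | Leech | 4 | 196560 | 12 |

We consider two classes of mixing distributions, indexed by a length $s>0$.

- The *separated class* $\mathcal S(s)$ has arbitrary $K$ and arbitrary weights, with centers at geodesic distance at least $\Delta=\rho s$ from one another.
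- The *equal-weight class* $\mathcal E(s)$ has $\pi_k=1/K$ and $K\le|M|s^{-d}$, with arbitrary centers that may coincide.

Equal weights and a common concentration give the model behind spherical $K$-means and ICCC. For both classes we put

$$
L=\frac{2\pi\rho}{s}=\frac{2\pi\gamma_d}{\Delta}.
$$

Given $n$ independent observations, we test $H_0$: the law is $\sigma$, against the densities $f_G$ with $G$ in the chosen class. Let $n^*(M)$ be the least $n$ for which some test has type I error plus maximal type II error at most $1/2$. Any criterion that returns $K=1$ under $H_0$ and $K>1$ for clustered data is such a test. We work in the regime

$$
s\to0,\qquad \frac L\kappa\to0,\qquad \frac{\kappa\log L}{L^2}\to0. \tag{2.2}
$$

The clusters are then small relative to $M$, but neighboring clusters may overlap heavily.

### 2.2. The resolution limit and a criterion for detecting clusters

We begin with the flat case, which includes the circle.

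**Theorem 1.** *Let $d\in\{1,2,8,24\}$. Under (2.2), for either class,*

$$
\log n^*(T^d)=(1+o(1))\frac{L^2}{\kappa}.
$$

For example, detecting at most $K$ equally weighted clusters on the circle takes $\exp\{(1+o(1))K^2/\kappa\}$ observations in the worst case. Our main theorem says that spheres behave differently.

**Theorem 2.** *Consider the class $\mathcal S$ with $d\in\{2,8,24\}$, or the class $\mathcal E$ with $d\in\{8,24\}$. There are constants $0<\alpha_d\le\beta_d<1$ such that, under (2.2),*

$$
(\alpha_d-o(1))\frac{L^2}{\kappa}\le\log n^*(S^d)\le(\beta_d+o(1))\frac{L^2}{\kappa}.
$$

**Corollary 1.** *In the setting of Theorem 2, with the same $s$ and $\kappa$ on both spaces,*

$$
n^*(S^d)\le n^*(T^d)^{\beta_d+o(1)}.
$$

The upper bounds are attained by one criterion, which does not use $\kappa$, $s$ or $K$. For integers $J\ge1$, let

$$
\mathrm{SC}(J)=-n\sum_{0<\lambda_j\le J}\Big(\frac1n\sum_{i=1}^nY_j(x_i)\Big)^2+J^2D_J\log n. \tag{2.3}
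$$

We declare that clusters are present if $\mathrm{SC}(J)<0$ for some $J$. Only $J\le(n/\log n)^{1/2}$ need be examined. This is a data-driven Sobolev test in the sense of Giné (1975) and Jupp (2008), with a heavier penalty. In Section S2 we show that its error probabilities tend to zero, uniformly over the class, when $\log n\ge(\beta+\epsilon)L^2/\kappa$ for a fixed $\epsilon>0$. Here $\beta=1$ in Theorem 1 and $\beta=\beta_d$ in Theorem 2.

## 3. Application to Spherical Designs

The factors $a_j$ decay quickly, so a mixture is hard to detect when $G$ has almost no low frequencies. We measure these by

$$
B(G,J)=\sum_{0<\lambda_j\le J}G(Y_j)^2.
$$

The upper bounds of Section 2 come from the following result.

**Theorem 3.** (i) *Let $d\in\{1,2,8,24\}$, and take either space and either class. For every $r>1$ there is $c>0$ such that*

$$
B(G,rL)\ge cs^d\quad\text{for all }s<c\text{ and all }G\text{ in the class}. \tag{3.1}
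$$

(ii) *On $S^d$, for the classes and dimensions of Theorem 2, (3.1) holds with some $r<1$ and $c>0$.*

A finitely supported probability measure $G$ on $S^d$ is a *positive cubature formula of degree $t$* if $B(G,t)=0$. With equal weights it is a *spherical $t$-design* (Delsarte, Goethals, and Seidel (1977)). Choose $s$ so that $rL=t$. Theorem 3(ii) shows that, for large $t$, such a $G$ lies outside the class. This gives the next result.

**Corollary 2.** *There is $c>0$ such that the following hold for all large $t$.*

(a) *For $d\in\{8,24\}$, every spherical $t$-design on $S^d$ has at least*

$$
(1+c)\,|S^d|\Big(\frac{t}{2\pi\sqrt{\gamma_d}}\Big)^d
$$

*points.*

(b) *For $d\in\{2,8,24\}$, every positive cubature formula of degree $t$ on $S^d$ has two nodes at distance less than $(1-c)2\pi\gamma_d/t$.*

The constants with $c=0$ are those supplied by the optimal Euclidean certificates, and their analogues on the torus are sharp. Already with $c=0$, the bound in (a) exceeds the asymptotic bound of Yudin (1997) by factors of about 1.15 and 1.77. The strict improvement comes from the topology of the sphere.

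We outline the proof of Theorem 3(ii). If it failed, magnifying the sphere around any point would produce a measure on $\mathbb R^d$ with the largest possible spectral gap. Configurations with such a gap are called *stealthy* (Torquato, Zhang, and Stillinger (2015)). The certificate shows that the measure looks like a copy of $\Lambda$ near most points.

Now view the measure through a window of radius $R$. Its spectrum lies on one side of the sphere $|\xi|=\rho$, up to $1/R$. This lets us show that the nearby spectrum has mean distance $O(1/R)$ from that sphere. A boundary between grains would contribute $(\log R)/R$. Section S5 turns this logarithmic margin into a proof that the orientation of the lattice is constant on large scales. The local orientations then define a nonvanishing vector field on an even-dimensional sphere, which is impossible.

## 4. Discussion

For clusters of small diameter, a sphere and a torus are locally almost identical. Nevertheless, the sample sizes needed to detect clusters on them differ by a power. The reason is that a lattice of overlapping clusters hides through exact cancellation of its low frequencies. One small region where the cancellation fails produces a signal that is polynomially small in $s$, and this outweighs the exponentially small signal of the lattice. Theorem 3 shows that a sphere always contains such a region.

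The proof uses compactness, so it gives no numerical value for $1-\beta_d$. We do not determine the exact constant on the sphere. The dimensions are restricted to those in which sharp certificates are available. The results concern the presence of clusters; counting them exactly may need more data. They also describe an extreme regime, since under (2.2) the sample size grows faster than any power of $1/s$.

For the class $\mathcal E$ on $S^2$ we prove only the non-strict bound of Theorem 3(i). It implies that a $t$-design on $S^2$ has at least $(\sqrt3/(2\pi)-o(1))t^2$ points. Our proof would give the strict bound as well from a planar certificate whose Fourier transform is positive on $|\xi|<\rho$. We have not verified that property.

## Supplementary Materials

We write $\hat g(\xi)=\int g(x)e^{-2\pi i\langle x,\xi\rangle}dx$ and $D=\nabla/(2\pi i)$, so that $b(D)$ is the Fourier multiplier with symbol $b$. The ball with center $x$ and radius $t$ is $U(x,t)$. Constants $C$ and $c$ may change from line to line.

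### S1. Results used

**(F1) Certificates.** For $d\in\{2,8,24\}$ there is a real radial Schwartz function $F$ with

$$
F(0)=\hat F(0)=1,\qquad \hat F\ge0,\qquad F(x)\le0\ \text{ for }|x|\ge\rho.
$$

See OpenAI (2026), Viazovska (2017), and Cohn et al. (2017), respectively. For $d=8,24$, every zero of $\hat F$, and every zero of $F$ in $|x|\ge\rho$, has squared length in $2\mathbb Z$. For $d=24$ this is read off from the integral representations in Section 4 of Cohn et al. (2017). We assume nothing about the zeros when $d=2$.

For $d=1$ we take $F=g*g$, where $g$ is smooth, even, and supported in $[-1/2,1/2]$. The sign conditions hold, and $F(0)/\hat F(0)$ can be made arbitrarily close to one.

For $d\in\{2,8,24\}$, Poisson summation gives $\sum_{x\in\Lambda}F(\tau x)=\tau^{-d}\sum_{\xi\in\Lambda^*}\hat F(\xi/\tau)$. At $\tau=1$ the signs force all terms away from the origin to vanish. These zeros are local extrema, except possibly those of $F$ at radius $\rho$. Differentiating at $\tau=1$, and viewing $F$ and $\hat F$ as functions of the radius, we obtain

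$$
F(\rho)=\hat F(\rho)=\hat F'(\rho)=0,\qquad F'(\rho)=-\frac d{N\rho}<0. \tag{S.1}
$$

**(F2) Lattices.** In a planar set with minimum distance at least $\rho$, every Dirichlet cell has area at least $\sqrt3\rho^2/2=1$. Equality holds only for the regular hexagon with inradius $\rho/2$ (Fejes Tóth (1953)). For $d=8,24$, $\Lambda$ is the only even unimodular lattice with no nonzero vector shorter than $\rho$, and it is generated by its shortest vectors (Conway and Sloane (1999)).

**(F3) Shells.** For $d\in\{2,8,24\}$, a *shell* $\Xi$ is an orthogonal image of the set of shortest vectors of $\Lambda$. The shells form a compact homogeneous manifold $\mathcal O$. Let $\mathcal H_j$ be the space of real homogeneous harmonic polynomials of degree $j$ on $\mathbb R^d$. Then

$$
\sum_{k\in\Xi}Y(k)=0\quad\text{for }Y\in\mathcal H_j,\text{ if }1\le j<\ell\text{ or }j=\ell+2. \tag{S.2}
$$

This is immediate for the hexagon; see Venkov (2001) for $d=8,24$. Apart from $\pm1$, the cosines of the angles between vectors of a shell are $\{\pm\frac12\}$, $\{0,\pm\frac12\}$ and $\{0,\pm\frac14,\pm\frac12\}$ for $d=2,8,24$.

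**(F4) Kernels.** Let $g\ge0$ be smooth and compactly supported on $[0,\infty)$, with $g=1$ near zero. Put

$$
K_s(p,q)=\sum_jg\Big(\frac{s\lambda_j}{2\pi}\Big)Y_j(p)Y_j(q).
$$

Then $s^d|K_s(p,q)|\le C_A(1+\operatorname{dist}(p,q)/s)^{-A}$ for every $A$. In normal coordinates, $|M|^{-1}s^dK_s(sx,sx')\to\check g(x-x')$ locally uniformly, where $\check g$ is the inverse Fourier transform of $g(|\xi|)$. On $T^d$ both facts follow from Poisson summation. On $S^d$ the first is in Dai and Xu (2013, Section 2.6), and the second follows from the Mehler–Heine formula.

**(F5) Singular integrals.** A multiplier $T$ whose symbol is smooth away from zero and homogeneous of degree zero is bounded on $L^2$ and is of weak type $(1,1)$ (Stein (1970)). Integrating the weak type bound over levels in $(0,1)$ gives

$$
\int\min\{1,|T(f_1+f_2)|^2\}\le C(\|f_1\|_1+\|f_2\|_2^2). \tag{S.3}
$$

For a shell $\Xi$ and a smooth real function $b$, define the *current* $V_b(\Xi)\in\mathbb R^d$ and the *order parameter* $\Psi(\Xi)\in\mathcal H_\ell^*$ by

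$$
V_b(\Xi)=\sum_{k\in\Xi}b(k)\,k,\qquad \Psi(\Xi)(Y)=\sum_{k\in\Xi}Y(k).
$$

**Lemma S1.** *Let $d\in\{2,8,24\}$.*

(a) *$\Psi$ is a smooth embedding of $\mathcal O$.*

(b) *There is a homogeneous first-order operator $\mathcal A$ with constant coefficients, whose symbol is injective at every $\eta\ne0$, such that*

$$
\mathcal A\big(g\,\Psi(\Xi)\big)=\big(\operatorname{div}(g\,V_b(\Xi))\big)_b
$$

*for every measurable field of shells $\Xi(y)$ and every smooth scalar function $g(y)$. Here $b$ runs over a basis of $\mathcal H_{\ell+1}$.*

*Proof.* (a) Let $z(x)=(1-x^2)\prod_c(x-c)^2$, with $c$ running over the cosines listed in (F3). This polynomial has degree $\ell$ and is nonnegative on $[-1,1]$. By (S.2), $\Psi(\Xi)$ determines the function $x\mapsto\sum_{k\in\Xi}z(\langle k,x\rangle/\rho^2)$ on the sphere $|x|=\rho$.

The zero set of this function is $\Xi$. For $d=2$ this is clear. For $d=8,24$, a zero has integer inner products with all of $\Xi$. It therefore lies in the self-dual lattice generated by $\Xi$, and it has length $\rho$. Thus $\Psi$ is injective. It has constant rank by equivariance, so it is an embedding.

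(b) For $b\in\mathcal H_{\ell+1}$, the polynomial $\xi_jb-|\xi|^2\partial_jb/(d+2\ell)$ lies in $\mathcal H_{\ell+2}$. By (S.2), the $j$th coordinate of $V_b(\Xi)$ is $\rho^2\Psi(\Xi)(\partial_jb)/(d+2\ell)$. This is linear in $\Psi$, and it defines $\mathcal A$.

The symbol of $\mathcal A$ is injective if $\langle\eta,\nabla\rangle$ maps $\mathcal H_{\ell+1}$ onto $\mathcal H_\ell$. Suppose $Y\in\mathcal H_\ell$ is orthogonal to the image in the Fischer inner product. Then $\langle\eta,\xi\rangle Y$ is orthogonal to $\mathcal H_{\ell+1}$, so it is divisible by $|\xi|^2$. Since $|\xi|^2$ is irreducible over $\mathbb R$, it divides the harmonic polynomial $Y$. Hence $Y=0$. ∎

### S2. Proof of Theorems 1 and 2 from Theorem 3

For $\nu\ge0$, the bounds of Amos (1974) can be written as

$$
\operatorname{arsinh}\frac\nu\kappa\le-\log\frac{I_{\nu+1}(\kappa)}{I_\nu(\kappa)}\le\operatorname{arsinh}\frac{\nu+1}\kappa.
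$$

Fix $r>0$. Summing the upper bounds gives

$$
\min_{\lambda_j\le rL}a_j^2\ge\exp\{-(r^2+o(1))L^2/\kappa\}. \tag{S.4}
$$

Let $H(x)=\int_0^{(|x|-1)_+}\operatorname{arsinh}(y/\kappa)\,dy$. The lower bounds give $-\log a_j\ge H(\lambda_j)$ on $S^d$, and $-\log a_j\ge\sum_iH(z_i)$ on $T^d$. These minorants are convex and vanish at the origin. Since $L=o(\kappa)$, they equal $(r^2+o(1))L^2/(2\kappa)$ at frequency $rL$. Hence $a_j^2\le\exp\{-p(r^2-o(1))L^2/\kappa\}$ whenever $\lambda_j\ge prL$ and $p\ge1$.

Sum over the ranges $prL\le\lambda_j<(p+1)rL$ for $p=1,2,\ldots$. Using $B(G,J)\le D_J$ and $\log L=o(L^2/\kappa)$, we get

$$
\sum_{\lambda_j\ge rL}a_j^2G(Y_j)^2\le\exp\{-(r^2-o(1))L^2/\kappa\}. \tag{S.5}
$$

*Upper bounds.* Under $H_0$, Markov's inequality gives $P(\mathrm{SC}(J)<0)\le1/(J^2\log n)$. The type I error is therefore at most $\pi^2/(6\log n)$.

Suppose (3.1) holds for $r$, and let $J=\lceil rL\rceil$. Let $\bar Y$ be the vector of sample means in (2.3). Under $f_G$, (2.1), (3.1) and (S.4) give

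$$
|E\bar Y|^2\ge\exp\{-(r^2+o(1))L^2/\kappa\},\qquad nE|\bar Y-E\bar Y|^2\le D_J.
$$

If $\log n\ge(r^2+\epsilon)L^2/\kappa$, then eventually $n|E\bar Y|^2\ge4J^2D_J\log n$. In that case $\mathrm{SC}(J)\ge0$ forces $n|\bar Y-E\bar Y|^2\ge J^2D_J\log n$, which has probability at most $1/(J^2\log n)$. On $T^d$ we let $r\downarrow1$. On $S^d$ we take $\beta_d=r^2$, with $r$ from Theorem 3(ii).

*Lower bounds.* Suppose the class contains a $G$ with $G(Y_j)=0$ for $0<\lambda_j<rL$. Then $\chi^2=\int(f_G-1)^2d\sigma$ is bounded by (S.5). The total variation distance between the two laws of the sample is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$. This is less than $1/2$ when $n\chi^2\le1/2$. Hence $\log n^*\ge(r^2-o(1))L^2/\kappa$.

On $T^d$, fix $\epsilon\in(0,1/2)$. Multiply a basis matrix of $\Lambda^*$ by $(1-\epsilon)2\pi/s$, and round the entries to obtain an integer matrix $Z$. The lattice $\Gamma=2\pi Z^{-\top}\mathbb Z^d$ contains $2\pi\mathbb Z^d$ and equals $s(1-\epsilon)^{-1}(I+o(1))\Lambda$. For small $s$, the uniform distribution on $\Gamma/2\pi\mathbb Z^d$ belongs to both classes. Its Fourier coefficients vanish outside $Z\mathbb Z^d$, whose nonzero vectors have length at least $(1-2\epsilon)L$. So any $r<1$ is allowed.

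On $S^d$, Bondarenko, Radchenko, and Viazovska (2015) proved that for every $K\ge Ct^d$ there is a $t$-design with $K$ points and separation at least $cK^{-1/d}$. Taking $t$ to be a small fixed multiple of $L$, and $K=\lceil Ct^d\rceil$, gives a member of both classes. Thus some $r>0$ is allowed. ∎

### S3. Local limits

Fix one of the two classes. For $r>0$, let $\mathcal M_r$ be the set of measures $m=\sum_xw_x\delta_x$ on $\mathbb R^d$, with positive weights and bounded mass on unit balls, that satisfy two conditions.

1. The Fourier transform of $v=m-dx$ vanishes on $|\xi|<r\rho$.
2. For the class $\mathcal S$, distinct atoms are at least $\rho$ apart. For the class $\mathcal E$, all $w_x\ge1$.

Test $v$ against the translates of a positive Schwartz function with spectrum in $|\xi|<r\rho$. This shows that the mass of unit balls is bounded uniformly over $\mathcal M_r$, and that every sufficiently large ball contains an atom. Thus $\mathcal M_r$ is translation invariant, and it is compact and metrizable in the vague topology. On any set of measures with uniformly bounded mass on unit balls, integration of a Schwartz function is vaguely continuous.

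A *frame* at $p\in M$ is a linear isometry $E:\mathbb R^d\to T_pM$. Given $G$ and $s$, pull back $|M|s^{-d}G$ by the map $x\mapsto\exp_p(sEx)$ on $|x|<1/s$, and multiply by $1-s|x|$. Call the result $m_{G,s,E}$. It depends continuously on the frame.

**Lemma S2.** *Let $s_i\to0$, $r_i\to r>0$, and $L_i=2\pi\rho/s_i$. Suppose $G_i$ is in the class at scale $s_i$, and $B(G_i,r_iL_i)=o(s_i^d)$. Then the measures $m_{G_i,s_i,E}$ have uniformly bounded mass on unit balls. For any choice of frames $E_i$, all vague limit points of $m_{G_i,s_i,E_i}$ belong to $\mathcal M_r$.*

*Proof.* We drop the index $i$. If a function $Z$ has frequencies at most $r_iL_i$, the Cauchy–Schwarz inequality gives

$$
\Big|\int Z\,dG-\int Z\,d\sigma\Big|=o(s^{d/2})\|Z\|_2. \tag{S.6}
$$

First take $Z=K_s(p,\cdot)^2$, with $g$ supported in $[0,r\rho/3)$. By (F4), $\int Z\,d\sigma\le Cs^{-d}$ and $\|Z\|_2\le Cs^{-3d/2}$. Also $Z\ge cs^{-2d}$ within distance $cs$ of $p$. Hence $G$ gives mass at most $Cs^d$ to every ball of radius $s$, which proves the first claim.

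Next take $Z=K_s(q,\cdot)$, where $g$ is supported in $[0,r\rho)$ and equals one on $[0,r'\rho]$ for some $r'<r$. Then (S.6) gives $\int Z\,dG=1+o(1)$, uniformly in $q$. By (F4) and the mass bound, any limit $m$ satisfies $\check g*m=1$. Since $r'<r$ is arbitrary, condition 1 holds. Condition 2 passes to the limit directly. ∎

### S4. Measures with the largest spectral gap

Write $\mathcal M=\mathcal M_1$. Let $\mathcal L\subset\mathcal M$ be the compact set of counting measures of the images of $\Lambda$ under Euclidean isometries.

**Lemma S3.** (a) *If $d\in\{1,2,8,24\}$ and $r>1$, then $\mathcal M_r$ is empty.*

(b) *For the classes and dimensions of Theorem 2, every translation-invariant probability measure on $\mathcal M$ is carried by $\mathcal L$.*

*Proof.* If $\mathcal M_r$ is nonempty, averaging over translations gives a stationary random element $m$ of it. Any such element has intensity one. Let $Q$ be the unit cube, and put $q=E\sum_{x\in Q}w_x^2$.

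The reduced second moment measure of $m$ is $q\delta_0+\gamma$, where $\gamma\ge0$ records the differences of distinct atoms. Its Fourier transform is $\delta_0+S$, where $S\ge0$ is the spectral measure of $v$. By condition 1, $S$ is supported in $|\xi|\ge r\rho$. For every radial Schwartz function $g$,

$$
qg(0)+\int g\,d\gamma=\hat g(0)+\int\hat g\,dS.
$$

Taking $g=\hat F(r\,\cdot)$ gives $q\hat F(0)\le r^{-d}F(0)$. For the class $\mathcal S$, taking $g=F$ gives $qF(0)\ge\hat F(0)$. For the class $\mathcal E$, we have $q\ge1$ because $w_x^2\ge w_x$. These inequalities force $r\le1$, which proves (a).

Now let $r=1$. Equality holds throughout. Thus $q=1$ and $\int\hat F\,d\gamma=0$, and for the class $\mathcal S$ also $\int F\,d\gamma=0$.

For $d=8,24$, (F1) shows that almost surely all squared distances between atoms are even integers. The differences of atoms then have integer inner products. They span $\mathbb R^d$, so they generate an even integral lattice, whose covolume is at least one. Let $X$ be the translate of this lattice that contains the atoms. For $d=2$, let $X$ be the set of atoms.

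In both cases the Dirichlet cell of each $x\in X$ has volume $A_x\ge1$. Stationarity gives $E\sum_{x\in X\cap Q}A_x=1$. Set $w_x=0$ at points of $X$ that are not atoms. Then

$$
E\sum_{x\in X\cap Q}\{(w_x-1)^2+(A_x-1)\}=q-2+1=0.
$$

So all $w_x$ and $A_x$ equal one, almost surely. For $d=2$, (F2) shows that $X$ is a hexagonal lattice. For $d=8,24$, the lattice is even and unimodular, hence self-dual. By condition 1 it has no nonzero vector shorter than $\rho$, and (F2) identifies it with $\Lambda$. ∎

From now on we consider only the classes and dimensions of Theorem 2. Put $A=\hat F$ for the class $\mathcal E$, and $A=\hat F-F$ for the class $\mathcal S$. The second combination is the one used by Cohn and Gonçalves (2019). In both cases $A(0)=\hat A(0)$, and $\hat A\le0$ on $|\xi|\ge\rho$. By (S.1), $\hat A$ has a simple zero at radius $\rho$.

Choose a smooth real radial function $\chi$, equal to one near $|\xi|=\rho$ and supported in a thin annulus. We take the annulus so thin that $|\hat A(\xi)|\ge c\,\big||\xi|^2-\rho^2\big|$ on it, and that it contains only the shortest nonzero vectors of $\Lambda^*$. Also fix a strictly positive Schwartz function $\phi$ with $\hat\phi$ supported in the unit ball. Write $\phi_R=\phi(\cdot/R)$.

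**Lemma S4.** *Uniformly for $m\in\mathcal M$ and large $R$,*

$$
\int\Big(1+R\,\big||\xi|^2-\rho^2\big|\Big)\chi(\xi)^2\,|\widehat{\phi_Rv}(\xi)|^2\,d\xi\le CR^d.
$$

*Proof.* For any fixed Schwartz function $g$, the mass bound gives $\|g*(\phi_Rv)\|_2^2\le CR^d$. Hence

$$
\int_{|\xi|\le2\rho}|\widehat{\phi_Rv}|^2\le CR^d. \tag{S.7}
$$

At each atom $x$, condition 2 and (F1) give $(A*m)(x)\ge A(0)=\hat A(0)$. Thus $A*v\ge0$ on the support of $m$. The spectra of $\phi_R^2$ and $A*v$ are disjoint, so $\int\phi_R^2(A*v)\,dx=0$. Therefore

$$
\begin{aligned}
0&\le\int\phi_R^2\,(A*v)\,dv\\
&=\int\hat A\,|\widehat{\phi_Rv}|^2+\frac12\iint(\phi_R(x)-\phi_R(x'))^2A(x-x')\,dv(x)\,dv(x').
\end{aligned}
$$

The last term is $O(R^{d-2})$, by the mass bound and the rapid decay of $A$ and $\nabla\phi$.

The function $\widehat{\phi_Rv}$ vanishes on $|\xi|<\rho-1/R$. On $\rho-1/R\le|\xi|\le\rho$ we have $|\hat A|\le C/R$, and beyond this annulus $\hat A\le0$. With (S.7) we obtain $\int|\hat A|\,|\widehat{\phi_Rv}|^2\le CR^{d-1}$. The choice of $\chi$ completes the proof. ∎

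### S5. The orientation is constant on large scales

For $m\in\mathcal L$, let $\Xi(m)$ be the shell of shortest vectors of the dual lattice. For general $m\in\mathcal M$, choose measurably a nearest element of $\mathcal L$, and let $\Xi(m)$ be its shell.

**Proposition S5.** *Let $m_i\in\mathcal M$ and $R_i\to\infty$, and put $\Xi_i(y)=\Xi(m_i(R_iy+\cdot))$. The distance from $m_i(R_iy+\cdot)$ to $\mathcal L$ tends to zero locally in measure. Along a subsequence, $\Xi_i$ converges locally in measure to a constant shell.*

The proof first obtains half a derivative of regularity for the limiting orientation. It then shows that this is enough for the currents to be conserved. The second part adapts the commutator method of Constantin, E, and Titi (1994). De Lellis and Ignat (2015) use a similar idea for the eikonal equation.

*Proof.* Let $y$ be uniform on a fixed ball. Every limit point of the law of $m_i(R_iy+\cdot)$ is translation invariant. The first assertion follows from Lemma S3(b).

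*Step 1: the waves at the edge of the gap.* Suppress the index $i$, and put

$$
h=\frac1R,\qquad D_h=hD,\qquad u(y)=[\chi(D)(\phi_Rv)](Ry),\qquad P=\frac{|D_h|^2-\rho^2}{h}.
$$

Multipliers $b(D_h)$ will act on functions whose $D_h$-spectrum lies in the support of $\chi$. We may therefore treat every smooth symbol as compactly supported. For each such $b$, the functions $b(D_h)u$ are bounded in both $L^2$ and $L^\infty$.

Fix a real radial Schwartz function $\theta$ with $\hat\theta(0)=1$ and $\hat\theta$ supported in $|\xi|<\rho$. Let $\theta_h=h^{-d}\theta(\cdot/h)$. We claim that, for smooth real $b_1$ and $b_2$,

$$
\theta_h*\big(b_1(D_h)u\;\overline{b_2(D_h)u}\big)-\phi^2\sum_{k\in\Xi_i}b_1(k)b_2(k)\to0\quad\text{in }L^2. \tag{S.8}
$$

Indeed, moving $\phi$ outside the convolutions costs $O(h(1+|y|)^{-d-1})$. The first term then becomes $\phi(y)^2$ times the value at $m_i(R_iy+\cdot)$ of the continuous functional

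$$
m\mapsto\int\theta\cdot(b_1\chi)(D)m\cdot\overline{(b_2\chi)(D)m}\;dx.
$$

For $m\in\mathcal L$, Poisson summation gives $\chi(D)m=\sum_{k\in\Xi(m)}c_ke^{2\pi i\langle k,x\rangle}$ with $|c_k|=1$. Distinct vectors of a shell are at least $\rho$ apart, so $\theta$ removes the cross terms. The functional therefore equals $\sum_kb_1(k)b_2(k)$ on $\mathcal L$. The first assertion and dominated convergence give (S.8).

Let $\mathsf N_i$ be the spectral measure of the self-adjoint operator $P$ associated with $u$. Lemma S4 says that $\int(1+|\tau|)\,d\mathsf N_i(\tau)\le C$. Pass to a subsequence along which $\mathsf N_i$ converges weakly to a measure $\mathsf N$. Then $\int|\tau|\,d\mathsf N<\infty$.

For $0<t<1$, let $u'=1(|P|\le1/t)u$ and $u''=u-u'$. We have

$$
\varepsilon_i(t):=\|u''\|_2^2+\|tPu'\|_2^2\longrightarrow\varepsilon(t):=\int\min(1,t^2\tau^2)\,d\mathsf N(\tau).
$$

Since $\min(1,t^2\tau^2)/t\le|\tau|$, dominated convergence gives the key estimate

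$$
\varepsilon(t)=o(t)\qquad(t\to0). \tag{S.9}
$$

For a smooth real $b$, define the sesquilinear form

$$
\mathcal V_b[f,g]=\tfrac12\theta_h*\big(D_hb(D_h)f\cdot\bar g+b(D_h)f\cdot\overline{D_hg}\big).
$$

By (S.8), $\mathcal V_b[u,u]-\phi^2V_b(\Xi_i)\to0$ in $L^2$. Expansion and the product rule give

$$
\begin{aligned}
\mathcal V_b[u,u]-\mathcal V_b[u',u']&=\mathcal V_b[u,u'']+\mathcal V_b[u'',u]-\mathcal V_b[u'',u''],\\
\operatorname{div}\mathcal V_b[u',u']&=\pi i\,\theta_h*\big(b(D_h)Pu'\cdot\overline{(u-u'')}-b(D_h)(u-u'')\cdot\overline{Pu'}\big).
\end{aligned} \tag{S.10}
$$

*Step 2: compactness and regularity.* Fix $t$. Call a sequence of functions *small* if its terms can be written as $f_1+f_2$ with $\|f_1\|_1+\|f_2\|_2^2\le C\varepsilon_i(t)+o(1)$, where $C$ does not depend on $t$.

The first line of (S.10) is small, and so is $t$ times the second. Indeed, the terms containing $u$ are controlled in $L^2$ by the uniform bound on $b(D_h)u$. The other terms are controlled in $L^1$ by the Cauchy–Schwarz inequality.

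Let $Z_i=\phi^2\Psi(\Xi_i)$. By Lemma S1(b),

$$
\mathcal AZ_i=\operatorname{div}f+t^{-1}g,\qquad\text{with }f\text{ and }g\text{ small}.
$$

The symbol of $\mathcal A$ has a left inverse that is smooth away from zero and homogeneous of degree $-1$. Let $\mathcal A^+$ be the corresponding multiplier, and let $\tau_z$ be translation by $z$. For $|z|\le t$,

$$
(\tau_z-1)Z_i=(\tau_z-1)\mathcal A^+\operatorname{div}f+\big\langle\tfrac zt,\nabla\big\rangle\mathcal A^+\int_0^1\tau_{\lambda z}g\,d\lambda.
$$

The operators $\mathcal A^+\operatorname{div}$ and $\nabla\mathcal A^+$ are covered by (F5). The left side is uniformly bounded, so (S.3) yields

$$
\limsup_{i\to\infty}\ \sup_{|z|\le t}\|(\tau_z-1)Z_i\|_2^2\le C\varepsilon(t).
$$

By the Kolmogorov–Riesz theorem, a subsequence of $Z_i$ converges in $L^2$ and almost everywhere. By Lemma S1(a), $\Xi_i$ then converges almost everywhere to a field of shells $\Xi(y)$. Write $\Psi(y)=\Psi(\Xi(y))$. Since $\phi$ is smooth and positive, (S.9) gives, for every ball $\Omega$,

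$$
\sup_{|z|\le2t}\int_\Omega|\Psi(y+z)-\Psi(y)|^2dy=o(t). \tag{S.11}
$$

*Step 3: the currents are conserved.* Fix a polynomial $b$ and a ball $\Omega$. Let $\psi$ be a smooth radial probability density supported in the unit ball, and put $\psi_t=t^{-d}\psi(\cdot/t)$. Let $t$ run through the negative powers of two. By a diagonal argument, we may assume that for each such $t$ the measures $(|u''|^2+|tPu'|^2)dy$ converge vaguely to a measure $e_t$. Its mass is at most $\varepsilon(t)$.

For $y_0\in\Omega$, put

$$
\omega(y_0)=t^{-d}\Big\{\int_{U(y_0,2t)}|\Psi(y)-\Psi(y_0)|^2dy+e_t(U(y_0,2t))\Big\}.
$$

By (S.9), (S.11) and Fubini's theorem,

$$
\int_\Omega\omega=o(t). \tag{S.12}
$$

Fix $y_0$, and let $\Xi_0=\Xi(y_0)$. Choose a smooth real compactly supported function $b_0$ with

$$
b_0(k)=0,\qquad\nabla b_0(k)=\nabla b(k)-\frac d{N\rho^2}V_b(\Xi_0)\qquad(k\in\Xi_0).
$$

Its derivatives can be bounded uniformly in $y_0$.

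The maps $V_b$ and $V_{b_0}$ have the same differential at $\Xi_0$. To see this, let $W$ be a skew-symmetric matrix. The derivative of $V_b(e^{\lambda W}\Xi_0)$ at $\lambda=0$ is

$$
WV_b(\Xi_0)+\sum_{k\in\Xi_0}\langle\nabla b(k),Wk\rangle k.
$$

The corresponding derivative for $b_0$ is $\sum_k\langle\nabla b_0(k),Wk\rangle k$. These agree because $\sum_kkk^\top=(N\rho^2/d)I$, by (S.2). Taylor's formula and Lemma S1(a) now give, for every shell $\Xi'$,

$$
|V_b(\Xi')-V_b(\Xi_0)-V_{b_0}(\Xi')|+\sum_{k\in\Xi'}b_0(k)^2\le C|\Psi(\Xi')-\Psi(\Xi_0)|^2. \tag{S.13}
$$

Take the test function $a(y)=\psi_t(y-y_0)/\phi(y)^2$. By (S.8),

$$
\begin{aligned}
\mathcal I&:=\int\big\langle\nabla a,\phi^2V_{b_0}(\Xi)\big\rangle\\
&=\lim_{i\to\infty}\Big\{\int\big\langle\nabla a,\mathcal V_{b_0}[u,u]-\mathcal V_{b_0}[u',u']\big\rangle-\int a\operatorname{div}\mathcal V_{b_0}[u',u']\Big\}.
\end{aligned}
$$

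Insert (S.10). Here $t$ is fixed and $h\to0$, so convolution with $\theta_h$ may be dropped. The commutator of a smooth multiplier in $D_h$ with a fixed test function has norm $O(h)$ on $L^2$. We may therefore move multipliers from one factor to the other.

Up to complex conjugation and an error $o(1)$, each resulting term has the form

$$
\int a_1\cdot b_1(D_h)f\cdot\bar g,\qquad f\in\{u,u''\},\quad g\in\{u'',tPu'\}.
$$

Here $a_1$ is supported in $U(y_0,t)$, $|a_1|\le Ct^{-d-1}$, and $b_1$ is real with $|b_1|\le C|b_0|$.

Let $0\le\zeta\le1$ be smooth, equal to one on $U(y_0,t)$, and supported in $U(y_0,2t)$. Then $\limsup\|\zeta g\|_2^2\le t^d\omega(y_0)$. We also have

$$
\limsup\|\zeta b_1(D_h)f\|_2^2\le Ct^d\omega(y_0).
$$

For $f=u$ this follows from (S.8) and (S.13). For $f=u''$ it follows by commuting $\zeta$ with $b_1(D_h)$. The Cauchy–Schwarz inequality now gives $|\mathcal I|\le C\omega(y_0)/t$.

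On the other hand, $\phi^2\nabla a=\nabla\psi_t(\cdot-y_0)+O(\psi_t(\cdot-y_0))$. Using (S.13) and $\int\nabla\psi_t=0$, we find

$$
\mathcal I=-\operatorname{div}\big(\psi_t*V_b(\Xi)\big)(y_0)+O\big(\omega(y_0)/t+\omega(y_0)^{1/2}\big).
$$

Integrate over $y_0\in\Omega$. By (S.12), $\operatorname{div}(\psi_t*V_b(\Xi))\to0$ in $L^1(\Omega)$. Since $\Omega$ is arbitrary, $\operatorname{div}V_b(\Xi)=0$ on $\mathbb R^d$ in the sense of distributions.

*Step 4: conclusion.* By Step 3 and Lemma S1(b), $\mathcal A\Psi=0$ on $\mathbb R^d$. The symbol of $\mathcal A$ is injective away from zero, so the Fourier transform of $\Psi$ is supported at the origin. Thus $\Psi$ is a bounded polynomial, hence a constant. By Lemma S1(a), $\Xi$ is constant. ∎

### S6. Proof of Theorem 3

If (i) failed for some $r>1$, Lemma S2 would produce an element of $\mathcal M_r$. This contradicts Lemma S3(a).

Suppose that (ii) fails. Then there are $s_i\to0$, $r_i\to1$, and $G_i$ in the class on $S^d$, with $B(G_i,r_iL_i)=o(s_i^d)$.

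For a measure $m$ with bounded mass on unit balls, define $T(m)$ and $T_R(m)$ in $\mathcal H_\ell^*$ by

$$
T(m)(Y)=\int\theta\cdot(Y\chi)(D)m\cdot\chi(D)m\;dx,\qquad T_R(m)=\int\psi(y)\,T(m(Ry+\cdot))\,dy.
$$

These are real because $\ell$ is even. They are $O(d)$-equivariant because $\theta$, $\chi$ and $\psi$ are radial. They are vaguely continuous under a uniform mass bound. As in Step 1 above, $T(m)=\Psi(\Xi(m))$ for $m\in\mathcal L$.

Give $\mathcal H_\ell^*$ an $O(d)$-invariant Euclidean norm. By Lemma S1(a), there is $\delta>0$ such that the nearest-point projection onto $\Psi(\mathcal O)$ is well defined, continuous and equivariant on the $2\delta$-neighborhood of $\Psi(\mathcal O)$.

There is an $R$ such that $T_R(m)$ lies within $\delta$ of $\Psi(\mathcal O)$ for every $m\in\mathcal M$. Otherwise we could choose counterexamples with $R\to\infty$, contrary to Proposition S5. Fix this $R$. By Lemma S2 and compactness, for all large $i$ the point $T_R(m_{G_i,s_i,E})$ lies within $2\delta$ of $\Psi(\mathcal O)$ for every frame $E$. Fix such an $i$.

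Projecting onto $\Psi(\mathcal O)$ gives a shell $\Xi_E$ that depends continuously on $E$. By equivariance, the set $E(\Xi_E)\subset T_pS^d$ depends only on the base point $p$. We have thus assigned to each $p$, continuously, a set of $N$ tangent vectors of length $\rho$ that are at least $\rho$ apart.

These vectors form an $N$-sheeted covering of $S^d$. Since $d\ge2$, the sphere is simply connected, so the covering has a continuous section. This section is a nowhere vanishing tangent vector field on $S^d$. As $d$ is even, no such field exists. ∎
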